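# Contagion of efficient conventions under experience-weighted attraction learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a small group can overturn an established risk-dominant convention among agents who follow experience-weighted attraction (EWA) learning on a network. Under best responses this never happens: an action that needs the support of more than half of an agent's neighbours cannot spread on any network. I find the exact threshold that replaces one half in the EWA model of Guo (2023) with aspiration levels. It solves a scalar equation in one index, which combines the payoff matrix with the attention paid to forgone payoffs. The threshold equals $1/2$ for belief learners, and its supremum over all games and learners is $0.60159\ldots$. If the efficient action needs more support than the threshold, cascades are bounded by a multiple of the seed's boundary, uniformly over networks and over heterogeneous behavioural parameters. If it needs less, identical agents spread it from a bounded seed around arbitrarily large rings. Efficient contagion also occurs without aspiration levels. For that case I give the exact threshold for accurate agents and, for games close to a tie in risk dominance, establish contagion on every network of quadratic growth.

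## 1 Introduction

A population that has settled on a safe but inefficient convention may contain a few people who try something better. Morris (2000) gives a strong reason to expect them to fail. If agents best respond to their neighbours, a risk-dominated action cannot spread from a finite group to an infinite population, whatever the network. This paper studies how much of that conclusion survives when agents learn from experience.

I use the network version of EWA learning (Camerer and Ho, 1999) formulated by Guo (2023). Agents may differ in forgetfulness $\psi_i$, decision accuracy $\lambda_i$, attention to forgone payoffs $\eta_i$ and aspiration level $\hat u_i$. Guo shows that the efficient action can take over if each agent's accuracy rises along a path designed for the purpose. My question is whether it can do so when all behavioural parameters are constant and the population has already reached its risk-dominant equilibrium.

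One might expect not. None of the four parameters moves the point of indifference: an undecided agent drifts towards the efficient action only when it is the best response. Nevertheless, the answer is positive for an explicit set of games.

Suppose that the efficient action is a best response when a fraction $1-r>1/2$ of one's neighbours play it. Let $\beta$ and $\alpha$ be the payoff ranges of the efficient and the risk-dominant action, let $\eta$ be the lowest admissible attention level, and put

$$\gamma=\frac{1-\eta}{1+\eta}\cdot\frac{\beta-\alpha}{\beta+\alpha}.$$

I first show that the efficient action is contagious, for some networks and some behavioural parameters, if and only if

$$4\gamma r>(1+\gamma)\left(1-e^{-4\gamma r}\right).$$

Necessity holds for every assignment of behavioural features to network positions. Sufficiency needs only identical agents on a ring. Heterogeneity therefore does not enlarge the set of games in which contagion is possible. Over all games, Morris's bound $1-r\le 1/2$ becomes $1-r<0.60159\ldots$, and this constant cannot be improved.

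The agents who attain the threshold aspire to more than the inefficient convention pays. I next show that contagion does not depend on this feature, by setting aspirations to zero as in Guo's baseline model. For accurate agents I again obtain an exact threshold. With a suitable amount of noise and $r$ close to $1/2$, contagion occurs on all networks of quadratic growth, including the cycle and the square lattice, even when every payoff is positive.

## 2 Literature Review

The paper belongs first to the literature on contagion in coordination games. Ellison (1993) shows that the risk-dominant action spreads on a ring, and Blume (1993) obtains its selection under log-linear responses. Morris (2000) proves that the contagion threshold of a bounded-degree network is at most $1/2$. Oyama and Takahashi (2015) characterise, for the bilingual game, when a convention is contagious on some network and when it resists invasion on all networks. My main result has the same form, but it varies the learning rule and keeps the $2\times2$ game.

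The closest work on method is Pęski (2025). He adds i.i.d. payoff shocks to the game and shows that, on networks where each neighbour has a small weight, the robust outcome maximises an area determined by the common response function. I borrow two of his arguments: the symmetrisation in Step 2 of the proof of Claim 3, and the quadratic functional in Claim 4. Area rules of this kind also appear in coding theory (Kudekar, Richardson and Urbanke, 2015), and Hwang, Katsoulakis and Rey-Bellet (2013) study travelling fronts in spatial games. These results do not give the bound sought here. EWA agents have different response curves, which may be multivalued and may be placed adversarially, so there is no common area to evaluate. The new ingredient is a nonlinear reflection (Claim 2) that works for all accuracies, memories and aspirations at once.

Several behavioural rules are known to favour efficiency. They include imitation of successful players (Alós-Ferrer and Weidenholzer, 2008), evolving aspirations in two-player games (Karandikar et al., 1998), and risk-seeking evaluation of payoffs (Guo, 2023, Section 6.2; Mohammadi, Gao and Zhang, 2026). The agents in this paper do not imitate, have fixed aspirations and evaluate payoffs linearly.

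Finally, Dall'Asta (2021) studies equilibrium selection by EWA-type rules on random graphs. Guo (2023) analyses the stable fixed points of the present model and the influence of initial attractions. The cascade result in that paper, Proposition 6, is a sufficient condition with time-variant accuracy, and I return to it in Section 6. I am not aware of an earlier contagion threshold for time-invariant EWA learning.

Section 3 describes the model. Section 4 derives the threshold, and Section 5 treats given aspiration levels. Section 6 contains two extensions and Section 7 concludes. The longer proofs are in the Appendix.

## 3 The Model

### 3.1 Stage Game

The payoffs are as follows.

| | $C$ | $D$ |
|---|---|---|
| $C$ | $z,z$ | $y,x$ |
| $D$ | $x,y$ | $w,w$ |

**Assumption 1** (payoffs). $z>w>x>y$ and $w+x>z+y$.

Action $C$ is efficient and $D$ is risk-dominant. Write

$$\alpha=w-x,\quad \beta=z-y,\quad \Sigma=\alpha+\beta,\quad r=\frac{z-x}{\Sigma},\quad H=1-2r,\quad \pi^*=\frac{wz-xy}{\Sigma}.$$

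Then $0<\alpha<\beta$ and $0<r<1/2$. Both actions pay $\pi^*$ against an opponent who plays $D$ with frequency $r$. The number $H>0$ measures the margin by which $D$ is risk-dominant.

### 3.2 Networks

Networks are finite, undirected and connected, with $n\ge2$ agents and edge set $E$. Agent $i$ has neighbours $N_i$ and degree $d_i$. For a set $S$ of agents, $\operatorname{vol}(S)=\sum_{i\in S}d_i$, and $\partial S$ is the number of edges leaving $S$. A bar denotes a neighbourhood average, as in $\bar m_i=d_i^{-1}\sum_{j\in N_i}m_j$. For $n>2k$, the ring $R_{n,k}$ links each of $n$ agents on a circle to the $k$ nearest agents on either side.

### 3.3 Behavioural Rules

Let $q_i$ be agent $i$'s attraction to $D$ minus her attraction to $C$. She plays $D$ with frequency $p_i=1/(1+e^{-\lambda_iq_i})$, and

$$\begin{aligned}\dot q_i=-\psi_iq_i&+\big(p_i+\eta_i(1-p_i)\big)\sum_{j\in N_i}\big(p_jw+(1-p_j)x-\hat u_i\big)\\&-\big(1-p_i+\eta_ip_i\big)\sum_{j\in N_i}\big(p_jy+(1-p_j)z-\hat u_i\big).\end{aligned}\tag{1}$$

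This is the system in the Appendix of Guo (2023). The *baseline model* is the case $\hat u_i=0$ and $w>0$. I call $(\psi_i,\lambda_i,\eta_i,\hat u_i)$ the *type* of agent $i$. Fix a number $\eta\in[0,1]$.

**Assumption 2** (types). Types are constant over time, with $\psi_i>0$, $\lambda_i>0$, $\eta_i\in[\eta,1]$ and $\hat u_i\in\mathbb R$.

Assumptions 1 and 2 are maintained unless stated otherwise.

### 3.4 Parameter Space and Notations

I use the state variable $m_i=1-2p_i=-\tanh(\lambda_iq_i/2)\in(-1,1)$. Agent $i$ *favours* $C$ if $m_i>0$ and $D$ if $m_i<0$. Define

$$\nu_i=\frac{1-\eta_i}{1+\eta_i},\qquad \gamma_i=\nu_i\frac{\beta-\alpha}{\Sigma},\qquad \kappa_i=\frac{4\nu_i(\hat u_i-\pi^*)}{\Sigma},\qquad T_i=\frac{8\psi_i}{\lambda_id_i(1+\eta_i)\Sigma}.$$

Let $\nu$ and $\gamma$ be the values of $\nu_i$ and $\gamma_i$ at $\eta_i=\eta$. Thus $0\le\gamma_i\le\gamma<1$.

In (1), the weights on the payoffs of $C$ and $D$ are $\frac{1+\eta_i}{2}(1\pm\nu_im_i)$. Net of the aspiration level, the average payoffs of $C$ and $D$ have difference $\frac\Sigma2(\bar m_i-H)$ and sum $2(\pi^*-\hat u_i)+\frac{\beta-\alpha}{2}(\bar m_i-H)$. Hence

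$$\dot q_i=-\psi_iq_i-\frac{d_i(1+\eta_i)\Sigma}{4}\Big[(1+\gamma_im_i)(\bar m_i-H)-\kappa_im_i\Big].\tag{2}$$

Substituting $q_i=-(2/\lambda_i)\operatorname{artanh}m_i$ gives

$$\dot m_i=\frac{\psi_i}{T_i}(1-m_i^2)(1+\gamma_im_i)\big[\bar m_i-\theta_i(m_i)\big],\qquad \theta_i(s)=H+\frac{\kappa_is+T_i\operatorname{artanh}s}{1+\gamma_is}.\tag{3}$$

The *threshold function* $\theta_i(s)$ is the neighbourhood average needed to hold agent $i$ at $s$. It need not be monotone. It satisfies $\theta_i(0)=H$ and $\theta_i(s)\to\pm\infty$ as $s\to\pm1$.

Two features of (3) are used throughout. First, the system is cooperative, so the comparison principle applies (Smith, 1995, Chapter 3). Ordered initial states give ordered trajectories. A trajectory starting where the vector field is non-negative (non-positive) is non-decreasing (non-increasing).

Second, (3) has the form studied by Cohen and Grossberg (1983), with potential

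$$U(\mathbf m)=\sum_{\{i,j\}\in E}m_im_j-\sum_id_i\int_0^{m_i}\theta_i(s)\,ds,\qquad \frac{\partial U}{\partial m_i}=d_i\big[\bar m_i-\theta_i(m_i)\big].\tag{4}$$

Since $\operatorname{artanh}$ is integrable, $U$ is continuous on $[-1,1]^n$.

## 4 Contagion Threshold

I begin by identifying the state to be overturned. Call $\mathbf b\in(-1,1]^n$ a *barrier* for a set $S$ if $b_i=1$ for $i\in S$, while $b_i<1$ and $\bar b_i\le\theta_i(b_i)$ for $i\notin S$.

**Claim 1.**

1. *There is exactly one fixed point $\mathbf m^0$ at which all agents favour $D$. It is asymptotically stable.*
2. *If $\mathbf b$ is a barrier for $S$, then $\mathbf b\ge\mathbf m^0$. Every trajectory with $m_i(0)=m_i^0$ for $i\notin S$ satisfies $\mathbf m(t)\le\mathbf b$ for all $t$.*

The Appendix gives the proof. In Guo's terminology $\mathbf m^0$ is a behavioural equilibrium, and I call it the *convention*. Every fixed point is a barrier for the empty set, so the convention is the smallest fixed point.

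If all agents share one threshold function $\theta$, each negative root of $\theta(s)=s$ gives a constant fixed point. There is therefore exactly one such root $m^0$. It is the common value of the $m_i^0$, and $\theta(s)>s$ on $(m^0,0]$.

**Definition 1.** A *cascade* with *seed* $S$ is a trajectory with $m_i(0)=m_i^0$ for all $i\notin S$. Its set of *converts* $A$ consists of the agents outside $S$ who favour $C$ at some time. The cascade is *complete* if all agents favour $C$ from some time on.

Action $C$ is *contagious* if there are a number $K$ and a finite set of types with the following property: arbitrarily large networks, with degrees at most $K$ and agents of these types, have a complete cascade with $|S|\le K$.

Members of the seed are special only in their initial attractions. They follow (1) like everyone else.

For $\gamma\in(0,1]$, let $r^*(\gamma)$ be the unique positive solution of

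$$\frac{4\gamma r^*}{1-e^{-4\gamma r^*}}=1+\gamma,\tag{5}$$

and set $r^*(0)=1/2$. The following is the main result.

**Proposition 1.** *Action $C$ is contagious if and only if $r>r^*(\gamma)$. Moreover:*

1. *If $r<r^*(\gamma)$, then on every network and for every assignment of types, every cascade satisfies*
$$\operatorname{vol}(A)\le\frac{3}{2(1-2r)\,(r^*(\gamma)-r)}\;\partial S.$$
2. *If $r>r^*(\gamma)$, there are $\hat u$, $k$ and $K$ with the following property. For identical agents of type $(\psi,\lambda,\eta,\hat u)$ with $\psi/\lambda$ sufficiently small, every ring $R_{n,k}$ has a complete cascade with $|S|\le K$. It is completed in time $O(n)$.*

The proof rests on two claims, both established in the Appendix. The first constructs the reflection. For $\gamma\in[0,1)$ and $s\in(0,1]$, define $\rho_\gamma(s)\in(0,s]$ by

$$\int_{-\rho_\gamma(s)}^{s}\frac{\sigma}{1+\gamma\sigma}\,d\sigma=0.\tag{6}$$

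The integral is strictly decreasing in $\rho$, positive at $\rho=0$ and non-positive at $\rho=s$, so $\rho_\gamma(s)$ is well defined. Let $c_\gamma(s)=(s-\rho_\gamma(s))/2$ be the midpoint of the interval of integration.

**Claim 2.**

1. *For every agent and every $s\in(0,1)$, with $\rho=\rho_{\gamma_i}(s)$, we have $\int_{-\rho}^s\theta_i(\sigma)\,d\sigma\ge H(s+\rho)$.*
2. *The midpoint $c_\gamma(s)$ is strictly increasing in $\gamma$, and strictly increasing in $s$ when $\gamma>0$. Also $c_\gamma(1)=1-2r^*(\gamma)$.*

The second claim turns a positive area into a complete cascade.

**Claim 3.** *Let $-1\le\ell<0<s_1<1$. Let $\vartheta$ be continuous and non-decreasing on $[\ell,s_1]$, with*

$$\vartheta(s)\ge s\ \text{ on }[\ell,0],\qquad \int_\ell^{s_1}\big(s-\vartheta(s)\big)\,ds>0.$$

*Then there are $\epsilon>0$ and an integer $L$, depending only on these data, such that the following holds. Suppose that $k\ge1/\epsilon$ and that the agents on $R_{n,k}$ are identical, with $m^0\ge\ell$ and $\theta\le\vartheta+\epsilon$ on $[m^0,s_1]$. Then some seed of at most $2Lk+1$ agents produces a complete cascade in time $O(n)$.*

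**Proof of Proposition 1.** Put $H^*=1-2r^*(\gamma)\ge0$.

*Part 1.* Here $H>H^*$. Let $\mathbf b$ maximise $U$ over the vectors in $[-1,1]^n$ that equal $1$ on $S$. Since $\theta_i$ diverges at $\pm1$, the other coordinates are interior and satisfy $\bar b_i=\theta_i(b_i)$. So $\mathbf b$ is a barrier.

Now reflect every agent outside $S$ who favours $C$ at $\mathbf b$. That is, set $b_i'=-\rho_{\gamma_i}(b_i)$ if $i\notin S$ and $b_i>0$, and $b_i'=b_i$ otherwise. Write $\delta_i=b_i-b_i'$ and $c_i=(b_i+b_i')/2$. On $S$ we have $\delta_i=0$ and $c_i=1$. Outside $S$, Claim 2(2) gives

$$c_i\le H^*,\qquad \max(b_i,0)\le\delta_i\le2.$$

The identity $b_ib_j-b_i'b_j'=\delta_ic_j+\delta_jc_i$ and Claim 2(1) now yield

$$0\le U(\mathbf b)-U(\mathbf b')\le\sum_i\delta_i\sum_{j\in N_i}(c_j-H)\le-(H-H^*)\sum_id_i\delta_i+2\,\partial S.\tag{7}$$

Let $i$ be a convert. When $m_i$ first reaches $0$ we have $\dot m_i\ge0$, so $\bar m_i\ge H$ by (3). By Claim 1(2),

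$$Hd_i\le\sum_{j\in N_i}b_j\le|N_i\cap S|+\sum_{j\in N_i}\delta_j.$$

Summing over $A$ and using (7),

$$H\operatorname{vol}(A)\le\partial S+\sum_jd_j\delta_j\le\frac{3\,\partial S}{H-H^*}.$$

This is the stated bound. It rules out contagion, because a complete cascade has $|A|=n-|S|$.

*The case $r=r^*(\gamma)$.* Now $\gamma>0$, since $r<1/2$. Finitely many types and bounded degrees give finitely many functions $\theta_i$. As $\theta_i(b_i)\le1$ outside $S$, there is $s_0\in(0,1)$, independent of the network, with $b_i\le s_0$ outside $S$. The argument above then applies with $c_\gamma(s_0)<H$ in place of $H^*$. So $C$ is not contagious.

*Part 2.* Here $H<H^*$. Let $\rho=\rho_\gamma(1)=1-2H^*$. Since $\gamma>0$, the aspiration level can be chosen so that

$$\kappa=\frac{(\rho+H)(1-\gamma\rho)}{\rho}>0.$$

Put $\vartheta(s)=H+\kappa s/(1+\gamma s)$. This function is increasing and concave, with $\vartheta(-\rho)=-\rho$ and $\vartheta(0)>0$. Hence $\vartheta(s)\ge s$ on $[-\rho,0]$ and $\vartheta(s)\le s$ on $(-1,-\rho]$. By (6),

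$$\int_{-\rho}^1\big(s-\vartheta(s)\big)\,ds=\frac{1-\rho^2}{2}-H(1+\rho)=(1+\rho)(H^*-H)>0.$$

The integral stays positive when its upper limit is lowered to some $s_1\in(0,1)$. Apply Claim 3 with $\ell=-\rho$, and fix $k\ge1/\epsilon$. For $s\le-\rho$ we have $\theta(s)<\vartheta(s)\le s$, so $m^0>\ell$. On $(-1,s_1]$ we have $\theta\le\vartheta+T\operatorname{artanh}s_1$, which is at most $\vartheta+\epsilon$ once $\psi/\lambda$ is small. ∎

**Corollary 1.**

1. *Among belief learners ($\eta=1$), $C$ is never contagious, however accuracy and forgetfulness are distributed.*
2. *Let $\eta=0$ and $r\in(0,1/2)$. Action $C$ is contagious in some game with this value of $r$ if and only if $r>r^*(1)=0.39840\ldots$, the positive root of $2r=1-e^{-4r}$.*

**Proof.** In the first case $\gamma=0$. For the second, the game with given $\alpha,\beta,r,\pi^*$ is

$$x=\pi^*-r\alpha,\quad w=\pi^*+(1-r)\alpha,\quad z=\pi^*+r\beta,\quad y=\pi^*-(1-r)\beta.\tag{8}$$

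It satisfies Assumption 1 whenever $0<\alpha/\Sigma<r<1/2$. So $\gamma$ can be taken arbitrarily close to $1$. Finally, $r^*$ is continuous by (5) and strictly decreasing by Claim 2(2). ∎

The source of the effect is the factor $1+\gamma_im_i$ in (2). An agent with limited attention mainly registers the payoff of the action she is using. The payoff of $C$ varies more with her neighbours' play than that of $D$, because $\beta>\alpha$. She therefore responds more strongly to her neighbours when she leans towards $C$. A given excess of support over the indifference point moves her further towards $C$ than an equal shortfall moves her towards $D$. Across a wide front of mixing agents, this asymmetry can outweigh the margin $H$. The reflection measures its largest possible size: (6) cancels the aspiration term exactly, and the noise term has the sign that protects the convention.

**Example 1.** Take $(z,y,x,w)=(4,-2,1,2)$, the game in Guo's first example, and $\eta=0$. Then $\gamma=5/7$ and $r=3/7\approx0.4286$, while $r^*(\gamma)\approx0.4185$. So $C$ is contagious. The construction uses $\hat u\approx2.53$, which lies between the two coordination payoffs. At the convention, accurate agents play $D$ about 84% of the time.

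The game $(3,-5,0,2)$ from Guo's Proposition 4 has $r=0.3$. No choice of networks and types makes $C$ contagious there. ∎

## 5 Contagion at Given Aspiration Levels

Proposition 1 allows the aspiration level to be chosen. This section holds it fixed. The negative results use the following counterpart of Claim 3, proved in the Appendix.

**Claim 4.** *Let $\ell\in(-1,0)$ and $\omega>0$, and define*

$$W_i(s)=\int_\ell^s\Big(\sigma-\max_{[\ell,\sigma]}\theta_i\Big)\,d\sigma.$$

*If $W_i\le0$ on $[\ell,0]$ and $W_i\le-\omega$ on $[0,1]$ for all $i$, then every cascade has $\operatorname{vol}(A)\le2\,\partial S/\omega$.*

Together the two claims give an area rule for identical agents. It is Pęski's rule, with a running maximum that accounts for non-monotone threshold functions.

**Corollary 2.** *Consider identical agents on regular networks, with accuracy scaled by the inverse of the degree so that $\theta$ is fixed. Let*

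$$M=\max_{0\le s\le1}\int_{m^0}^s\Big(\sigma-\max_{[m^0,\sigma]}\theta\Big)\,d\sigma.$$

*If $M>0$, then $C$ is contagious on the rings $R_{n,k}$ for every large $k$. If $M<0$, then every cascade has $\operatorname{vol}(A)\le2\,\partial S/|M|$.*

**Proof.** Recall that $\theta(s)\ge s$ on $[m^0,0]$. Apply Claims 3 and 4 with $\ell=m^0$ and $\vartheta(s)=\max_{[m^0,s]}\theta$. ∎

The rest of the section concerns the baseline model with $\eta<1$. Write $t^+=\max(t,0)$ and

$$\kappa=\frac{4\nu(xy-wz)}{\Sigma^2},\qquad H_\infty=\kappa^+\,\frac{\operatorname{artanh}\gamma-\gamma}{\gamma^2}=\kappa^+\Big(\frac\gamma3+\frac{\gamma^3}5+\cdots\Big).$$

For agents who are accurate or have long memory, $H_\infty$ is the exact threshold over all networks.

**Proposition 2.** *Consider the baseline model.*

1. *If $H<H_\infty$, there is $k$ such that $C$ is contagious on the rings $R_{n,k}$ for identical agents with attention $\eta$ and any sufficiently small $\psi/\lambda$.*
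2. *If $H>H_\infty$, there are $\epsilon_0>0$ and $K$ such that $\operatorname{vol}(A)\le K\,\partial S$ for every cascade on every network, provided that $\psi_i/\lambda_i\le\epsilon_0$ for all $i$.*

The Appendix gives the proof.

Guo (2023) shows that the sign of $wz-xy$ governs which pure profiles accurate agents can sustain. Proposition 2 shows that it also matters for contagion. If $wz\ge xy$, then $H_\infty=0$ and Morris's conclusion holds. If $wz<xy$, agents with mixed neighbourhoods lose from both actions and keep mixing even when they are very accurate. These agents form the wide front that the efficient action needs.

**Example 2.** Let $(z,y,x,w)=(6,-10,-4,1)$ and $\eta=0$. Then $H=1/21$, $\gamma=11/21$ and $\kappa=136/441$, so $H_\infty>\kappa\gamma/3>0.053>H$. As accuracy grows, the convention tends to the strict Nash equilibrium in which everyone plays $D$. A bounded seed still overturns it on rings of any size. ∎

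The constructions so far use rings of large degree, and Proposition 2(1) needs negative payoffs. With an intermediate amount of noise, neither is required. Say that a network has *$K$-quadratic growth* if every ball of radius $j\ge1$ contains at most $Kj^2$ agents.

**Proposition 3.** *Fix $0<\alpha<\beta$, $\pi^*>-\alpha/2$, $\eta<1$ and $K$, and consider the games (8). Let every agent have $\hat u_i=0$, $\eta_i=\eta$ and*

$$\lambda_i=\frac{8\psi_i}{d_i(1+\eta)\Sigma(1-\kappa)}.$$

*There are $r_0<1/2$ and $J$ such that the following holds for all $r\in(r_0,1/2)$. On every network of $K$-quadratic growth, every ball of radius $J$ is the seed of a complete cascade.*

The Appendix gives the proof. Note that $\kappa=-4\nu\pi^*/\Sigma<1$, and that these games belong to the baseline model when $r$ is near $1/2$. On a regular network the agents can be taken identical.

For comparison, the best-response contagion threshold of the nearest-neighbour square lattice is $1/4$ (Morris, 2000). When $r$ is near $1/2$, best responses cannot spread even the risk-dominant action there. The agents in Proposition 3 spread the risk-dominated one. Their accuracy makes the convention only weakly stable, in a way that recalls the hair-trigger effect of Aronson and Weinberger (1978).

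## 6 Model Extensions

### 6.1 Time-Variant Accuracy

Guo's Proposition 6 gives an efficient cascade under suitably chosen accuracy paths whenever the agents favouring $D$ contain no $2r$-cohesive set. On a cycle with one agent favouring $C$, this condition is $r>1/4$. The counting argument of Morris (2000) shows that no network does better with a bounded seed and bounded degrees.

**Proposition 4.** *Let each $\lambda_i(t)$ be any positive continuous function. Take any initial state, let $S=\{i:q_i(0)\le0\}$, and let $A$ be the set of other agents who ever favour $C$. If $r<1/4$, then $\operatorname{vol}(A)\le\partial S/(1-4r)$.*

**Proof.** For $i\in A$, let $t_i$ be the first time at which $q_i=0$. Equation (2) remains valid and gives $\bar m_i(t_i)\ge H$. At that time, only members of $S$ and agents $j\in A$ with $t_j<t_i$ can have $m_j>0$. So at least $Hd_i$ of her neighbours are of these kinds. Add the members of $A$ to $S$ in order of $t_i$. Adding $i$ reduces the boundary by at least $(2H-1)d_i=(1-4r)d_i$, and the boundary cannot become negative. ∎

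In the range $1/4<r\le r^*(\gamma)$, designed accuracy paths can thus produce a cascade that no population with constant parameters can produce from its convention.

### 6.2 Other Choice Rules

The threshold does not depend on logit choice. Suppose that $m_i=Q_i^{-1}(-\lambda_iq_i/2)$, where $Q_i:(-1,1)\to\mathbb R$ is a smooth odd bijection with $Q_i'>0$ that is integrable and convex on $[0,1)$. Probit choice is an example. Then (3) holds with $Q_i$ in place of $\operatorname{artanh}$ and $1/Q_i'(m_i)$ in place of $1-m_i^2$.

Apart from smoothness, the proof of Proposition 1 uses only that $\operatorname{artanh}$ is odd, increasing, integrable and unbounded, and that $\operatorname{artanh}(s)/s$ is non-decreasing for $s>0$. Each $Q_i$ has these properties. Proposition 1 therefore holds with the same $r^*(\gamma)$ when $Q_i$ is part of the agent's type, and its second part holds for each such rule.

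## 7 Concluding Remarks

Limited attention to forgone payoffs allows an efficient, risk-dominated action to spread from a small group, and equation (5) gives the exact extent of this effect. Without limited attention, no distribution of accuracy or memory overturns the convention. With it, the support that the efficient action requires can be as high as about 60%, and no higher.

Two questions remain open. The first is the exact threshold when the aspiration level is fixed but noise is arbitrary and heterogeneous. Proposition 1 bounds it, and Section 5 settles the cases of accurate agents and of identical agents on regular networks, apart from ties. The second is whether the threshold persists when agents draw actions at random instead of playing frequencies.

## 8 Appendix

**Proof of Claim 1.** Maximise $U$ over $[-1,0]^n$. By (4), $\partial U/\partial m_i$ is negative at $m_i=0$ and positive near $m_i=-1$. A maximiser is therefore an interior fixed point $\mathbf m^0=-\mathbf v$, with $\mathbf v>\mathbf 0$.

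For $s\in(0,1)$, write

$$\theta_i(-s)=H-s\,g_i(s),\qquad g_i(s)=\frac{\kappa_i+T_i\operatorname{artanh}(s)/s}{1-\gamma_is}.$$

The fixed-point equation reads $v_ig_i(v_i)=\bar v_i+H>0$. The numerator of $g_i$ is thus positive at $v_i$, and it is increasing. So $g_i$ is non-decreasing on $[v_i,1)$.

Let $\mathbf b$ be a barrier for $S$. Suppose that $\mu=\max_j(-b_j/v_j)>1$, with the maximum attained at $i$. Then $i\notin S$ and

$$\theta_i(b_i)=H-\mu v_i\,g_i(\mu v_i)\le H-\mu(\bar v_i+H)<-\mu\bar v_i\le\bar b_i,$$

a contradiction. Hence $\mathbf b\ge\mathbf m^0$. This argument applies to any negative fixed point in place of $\mathbf m^0$, and fixed points are barriers for the empty set. Uniqueness follows.

The Jacobian of (3) at $\mathbf m^0$ has non-negative off-diagonal entries. Its product with $\mathbf v$ has $i$-th coordinate equal to a positive multiple of

$$\bar v_i-v_i\theta_i'(-v_i)=\bar v_i-v_ig_i(v_i)-v_i^2g_i'(v_i)\le-H<0.$$

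After conjugation by $\operatorname{diag}(\mathbf v)$, Gershgorin's theorem shows that all eigenvalues have negative real part.

Finally, consider the system for the agents outside $S$ in which the members of $S$ are held at $1$. Its trajectory from $\mathbf b$ is non-increasing. The actual coordinates outside $S$ start below $\mathbf b$ and receive smaller inputs from $S$. By comparison they stay below $\mathbf b$. ∎

**Proof of Claim 2.** (1) By (6), the term in $\kappa_i$ integrates to zero, whatever its sign. It remains to show that

$$I(s)=\int_{-\rho(s)}^s\frac{\operatorname{artanh}\sigma}{1+\gamma_i\sigma}\,d\sigma\ge0.$$

Differentiating (6) gives $\rho'\rho/(1-\gamma_i\rho)=s/(1+\gamma_is)$. Since $\rho\le s$,

$$I'(s)=\frac{s}{1+\gamma_is}\left(\frac{\operatorname{artanh}s}{s}-\frac{\operatorname{artanh}\rho}{\rho}\right)\ge0.$$

Also $I(s)\to0$ as $s\to0$.

(2) Clearly $c_0=0$. For $\gamma>0$ put $\tau=\gamma(s+\rho)/2$. Evaluating (6) gives $(1+\gamma s)/(1-\gamma\rho)=e^{2\tau}$. The numerator and denominator differ by $2\tau$, so

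$$1+\gamma s=\frac{2\tau}{1-e^{-2\tau}}=\tau(\coth\tau+1),\qquad 1-\gamma\rho=\tau(\coth\tau-1).\tag{9}$$

Let $\Lambda(\tau)=\coth\tau-1/\tau$. It tends to $0$ as $\tau\to0$ and is strictly increasing, because $\Lambda'=\tau^{-2}-\sinh^{-2}\tau>0$. By (9),

$$\gamma s=\tau\big(1+\Lambda(\tau)\big),\qquad c_\gamma(s)=s\,\frac{\Lambda(\tau)}{1+\Lambda(\tau)}.$$

So $\tau$ is strictly increasing in $\gamma s$, and both monotonicity statements follow. At $s=1$, comparing (9) with (5) gives $2\tau=4\gamma r^*$. Hence $1+\rho=4r^*$ and $c_\gamma(1)=1-2r^*$. ∎

**Proof of Claim 3.**

*Step 1: a response function with slack.* Let $\vartheta_\epsilon(s)=\vartheta(s)+\epsilon(s+5)$, so that $\vartheta_\epsilon\ge\vartheta+4\epsilon$. Let $W(s)=\int_\ell^s(\sigma-\vartheta_\epsilon(\sigma))\,d\sigma$, and fix $\epsilon>0$ with $W(s_1)>0$.

The function $W$ is $C^1$ and non-positive on $[\ell,0]$. By Sard's theorem it has a regular value in $(0,W(s_1))$. Let $s_+$ be the first point at which that value is attained. Then $0<s_+<s_1$, and

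$$\vartheta_\epsilon(s_+)<s_+,\qquad \int_a^{s_+}\big(s-\vartheta_\epsilon(s)\big)\,ds>0\quad\text{for all }a\in[\ell,s_+).\tag{10}$$

Let $P:\mathbb R\to[\ell,s_+]$ be the inverse of $\vartheta_\epsilon$ on $[\ell,s_+]$, extended by constants. It is non-decreasing and $(1/\epsilon)$-Lipschitz, and $P(\ell)=\ell$. Whenever $P(\zeta)>\ell$, we have $\zeta\ge\vartheta_\epsilon(P(\zeta))$.

*Step 2: a front.* Write $\mathcal Mf(\xi)=\frac12\int_{\xi-1}^{\xi+1}f$. Define functions $f_0,f_1,\dots$ on $\mathbb R$, all equal to $s_+$ on $(-\infty,0]$. On $(0,\infty)$ set $f_0=\ell$ and $f_{j+1}=P(\mathcal Mf_j)$. By induction, $f_j$ is non-increasing, equals $\ell$ on $(j,\infty)$, and satisfies $f_j\le f_{j+1}$. The limit $f$ satisfies $f=P(\mathcal Mf)$ on $(0,\infty)$.

I show that $f\equiv s_+$. Suppose instead that $a=f(+\infty)<s_+$. For $s\in(a,s_+)$, let $X(s)=\sup\{\xi:f(\xi)\ge s\}\in[0,\infty)$. For $\xi>X(s)$ we have $P(\mathcal Mf(\xi))<s$, so $\mathcal Mf(\xi)<\vartheta_\epsilon(s)$. By continuity,

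$$\mathcal Mf(X(s))\le\vartheta_\epsilon(s).\tag{11}$$

Let $\Phi$ be the distribution function of the uniform law on $[-1,1]$. Decomposing $f$ into its level sets gives

$$\mathcal Mf(\xi)=a+\int_a^{s_+}\Phi\big(X(\sigma)-\xi\big)\,d\sigma.$$

Since $\Phi(t)+\Phi(-t)=1$, symmetrising the double integral yields

$$\int_a^{s_+}\mathcal Mf(X(s))\,ds=a(s_+-a)+\tfrac12(s_+-a)^2=\int_a^{s_+}s\,ds.$$

Together with (11), this contradicts (10).

Thus $\mathcal Mf_j(1)\to s_+$, and we can fix $j$ with $\mathcal Mf_j(1)\ge\vartheta_\epsilon(s_+)$. Put $L=j+1$, and define $\phi=P(\mathcal Mf_j)$ on all of $\mathbb R$. This function is non-increasing and $(1/\epsilon)$-Lipschitz. It equals $s_+$ on $(-\infty,1]$ and $\ell$ on $[L,\infty)$. In particular $\phi=f_{j+1}\ge f_j$, so

$$\phi(\xi)>\ell\quad\Longrightarrow\quad \mathcal M\phi(\xi)\ge\mathcal Mf_j(\xi)\ge\vartheta(\phi(\xi))+4\epsilon.\tag{12}$$

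*Step 3: moving the front.* Let $|i|$ be the distance from agent $i$ to agent $0$ along the circle. Take $S=\{i:|i|\le Lk\}$ and $m_i(0)=s_1$ on $S$. By comparison, $m_i(t)\ge m^0$ for all $i$ and $t$.

Let $\mu_0>0$ be the minimum of $(\psi/T)(1-s^2)(1+\gamma_is)$ over $[m^0,s_1]$. Put $v=\epsilon^2\mu_0/2$, $\epsilon'=\min(\epsilon,s_+/2)$ and

$$\phi_i(t)=\phi\big(|i|/k-vt\big)-\epsilon'.$$

Initially $m_i>\phi_i$ for all $i$. Suppose that equality first occurs at time $t$ and agent $i$. By symmetry we may take $0\le i\le n/2$. Let $\xi=i/k-vt$. Then $m_i\in[m^0,s_+)$ and $\phi(\xi)=m_i+\epsilon'>\ell$.

Every neighbour $i+h$ has $m_{i+h}\ge\phi(\xi+h/k)-\epsilon'$. If $i+h\ge0$, this is because her distance to $0$ is at most $i+h$. If $i+h<0$, her distance is at most $k$, and $\phi$ takes its maximal value on $(-\infty,1]$. Since $\phi$ is monotone with values in $[-1,1]$,

$$\frac1{2k}\sum_{0<|h|\le k}\phi(\xi+h/k)\ge\mathcal M\phi(\xi)-\frac1k.$$

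Using (12),

$$\bar m_i\ge\mathcal M\phi(\xi)-2\epsilon\ge\vartheta(m_i)+2\epsilon\ge\theta(m_i)+\epsilon.$$

So $\dot m_i\ge\epsilon\mu_0$. A first contact, however, requires $\dot m_i\le v/\epsilon=\epsilon\mu_0/2$. Hence no contact occurs, and $m_i(t)>s_+/2$ for all $i$ and all $t\ge n/(2kv)$. ∎

**Proof of Claim 4.** Let $\mathbf m^*$ maximise

$$V(\mathbf m)=-\frac12\sum_{\{i,j\}\in E}(m_i-m_j)^2+\sum_{i\notin S}d_iW_i(m_i)$$

over the vectors in $[\ell,1]^n$ that equal $1$ on $S$. For $i\notin S$,

$$\frac{\partial V}{\partial m_i}=d_i\Big(\bar m_i-\max_{[\ell,m_i]}\theta_i\Big).$$

Hence $m_i^*<1$ and $\bar m_i^*\le\max_{[\ell,m_i^*]}\theta_i$. Let $b_i\in[\ell,m_i^*]$ attain this maximum, and put $b_i=1$ on $S$. Then $\bar b_i\le\bar m_i^*\le\theta_i(b_i)$ outside $S$, so $\mathbf b$ is a barrier.

By Claim 1(2), every convert has $m_i^*\ge b_i>0$. Thus $V(\mathbf m^*)\le-\omega\operatorname{vol}(A)$. The vector equal to $\ell$ outside $S$ shows that $V(\mathbf m^*)\ge-2\,\partial S$. ∎

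**Proof of Proposition 2.** Let $\vartheta_i(s)=H+\kappa_i^+s/(1+\gamma_is)$ and $h_i(s)=s-\vartheta_i(s)$. The function $\vartheta_i$ is non-decreasing and $h_i$ is convex.

If $\kappa_i>0$, the ratio $\kappa_i/(1-\gamma_i)$ is increasing in $\nu_i$ and equals $-2\pi^*/\alpha$ at $\nu_i=1$. By (8), $h_i(-1)\le-1-H-2\pi^*/\alpha=-2w/\alpha$. If $\kappa_i\le0$, then $h_i(-1)=-1-H$. In both cases $h_i(0)=-H$. Convexity and $\vartheta_i\le H$ on $[-1,0]$ give

$$-2\le h_i\le-c_0\ \text{ on }[-1,0],\qquad c_0=\min(H,2w/\alpha)>0.\tag{13}$$

Direct integration gives

$$\int_{-1}^1h_i(s)\,ds=2\kappa_i^+\Big(\frac{\gamma_i}3+\frac{\gamma_i^3}5+\cdots\Big)-2H\le2(H_\infty-H),\tag{14}$$

with equality when $\eta_i=\eta$.

(1) Here $\kappa>0$. By (13) and (14), Claim 3 applies with $\vartheta=\vartheta_i$, $\ell=-1$ and $s_1$ close to $1$. On $(-1,s_1]$ we have $\theta\le\vartheta+T\operatorname{artanh}s_1$. So the conditions of the claim hold for a fixed large $k$ and all small $\psi/\lambda$.

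(2) Put $\Delta=H-H_\infty\in(0,1)$, $\ell=-1+\Delta/4$ and $\epsilon=\min(c_0/2,\Delta/4)$. Since $T_i\le8\psi_i/(\lambda_i\Sigma)$, we can choose $\epsilon_0$ so that $T_i\operatorname{artanh}|\ell|\le(1-\gamma)\epsilon$ for all $i$. Then

$$\max_{[\ell,s]}\theta_i\ge\vartheta_i(s)-\epsilon\qquad\text{for }s\in[\ell,1).$$

To see this, evaluate $\theta_i$ at $s$ if $\kappa_i>0$, and at $\ell$ otherwise. It follows that $W_i(s)\le\widetilde W_i(s):=\int_\ell^s(h_i+\epsilon)$.

By (13), $\widetilde W_i\le0$ on $[\ell,0]$ and $\widetilde W_i(0)\le-c_0/4$. By (13) and (14), $\widetilde W_i(1)\le-2\Delta+\Delta/2+2\epsilon\le-\Delta$. The integrand is convex and negative on $[\ell,0]$, so it changes sign at most once, from negative to positive. The maximum of $\widetilde W_i$ on $[0,1]$ is therefore at an endpoint. Claim 4 applies with $\omega=\min(c_0/4,\Delta)$. ∎

**Proof of Proposition 3.** The choice of $\lambda_i$ gives $T_i=1-\kappa$. All agents thus have the threshold function $\theta=H+\theta^0$, where

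$$\theta^0(s)=\frac{s+(1-\kappa)(\operatorname{artanh}s-s)}{1+\gamma s}=s-\gamma s^2+O(s^3)$$

does not depend on $r$. Fix $s_1\in(0,1)$ with $\theta^0(s)<s$ on $(0,s_1]$. For $s<0$ we have $\theta^0(s)<s/(1+\gamma s)<s-\gamma s^2$. So $H=m^0-\theta^0(m^0)>\gamma(m^0)^2$, and $m^0\to0$ as $H\to0$.

*Step 1: for small $H$, on any network of $K$-quadratic growth, a fixed point with one coordinate at least $s_1/2$ has all coordinates at least $s_1/2$.*

Otherwise there are a sequence $H\to0$, networks, fixed points and linked agents $i,j$ with $m_i\ge s_1/2>m_j$. Degrees are at most $K$. All coordinates are at least $m^0$ by Claim 1. They are uniformly bounded away from $1$, because $\theta^0\le1$ at each of them.

By a diagonal argument, pass to a subsequence along which every ball around $i$ stabilises and the values on it converge. The limit is a connected, possibly infinite, graph of $K$-quadratic growth. It carries a function $m$ with values in $[0,1)$ such that $\bar m=\theta^0(m)$ and $m_i\ge s_1/2\ge m_j$.

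Since $\theta^0(s)\le s$ on $[0,s_1]$, the function $\min(m,s_1)$ is superharmonic. A bounded-degree graph of quadratic growth is recurrent by the Nash-Williams criterion, and non-negative superharmonic functions on a recurrent graph are constant (Lyons and Peres, 2016, Chapter 2). Hence $m\equiv s_1/2$. This contradicts $\theta^0(s_1/2)<s_1/2$.

*Step 2: a seed that sustains itself.* Let $W(s)=\int_{m^0}^s(\sigma-\theta(\sigma))\,d\sigma$ and $2\omega=\int_{s_1/2}^{s_1}(\sigma-\theta^0(\sigma))\,d\sigma>0$. Since $m^0\to0$, for small $H$ we have

$$W(s)\le W(s_1)-\omega\qquad\text{on }[m^0,s_1/2].\tag{15}$$

Let $B_j$ be the ball of radius $j$ around any given agent. We have $\operatorname{vol}(B_{j+1})\ge\operatorname{vol}(B_j)+\partial B_j$, and $\operatorname{vol}(B_j)\le K^2j^2$ for $j\ge1$. Volumes therefore cannot keep growing by the factor $1+\omega/2$. So there is $J$, depending only on $K$ and $\omega$, such that some $F=B_j$ with $j\le J$ has $2\,\partial F<\omega\operatorname{vol}(F)$.

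Let $\boldsymbol\phi$ maximise

$$-\frac12\sum_{\{i,j\}\in E}(m_i-m_j)^2+\sum_{i\in F}d_iW(m_i)$$

over the vectors in $[m^0,s_1]^n$ that equal $m^0$ outside $F$. Taking the value $s_1$ on $F$ shows that the maximum exceeds $(W(s_1)-\omega)\operatorname{vol}(F)$. By (15), some coordinate of $\boldsymbol\phi$ exceeds $s_1/2$.

Moreover $\bar\phi_i\ge\theta(\phi_i)$ for all $i$. Where $\phi_i>m^0$, this is the first-order condition. Where $\phi_i=m^0$, it follows from $\bar\phi_i\ge m^0=\theta(m^0)$. The trajectory from $\boldsymbol\phi$ is therefore non-decreasing. It stays away from $1$ because $\theta$ diverges there, so it converges to a fixed point. By Step 1, all coordinates of that fixed point are at least $s_1/2$.

Finally, give every member of $B_J$ the initial value $s_1$. The resulting cascade starts above $\boldsymbol\phi$, so it is complete by comparison. ∎
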